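\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathcal N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pois}{\operatorname{Pois}}

\title{Structural Hawkes Processes without Causal Sufficiency:\\ Recorded Counts Identify the Reduced Hidden Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal discovery from event counts usually assumes that every relevant event type is recorded, although real logs omit some types, pool others and drop events. We remove this assumption for structural Hawkes processes. Consider stationary, subcritical networks with Poisson immigration, Poisson offspring and a finite but unknown number of types, any of which may be hidden or pooled. Feedback and instantaneous effects are allowed, and faithfulness is not assumed. We prove that two such networks generate the same law of recorded counts exactly when they agree after three undetectable operations: discarding types that cannot affect the record, merging types that behave identically, and shifting the clocks of hidden types. The reduced network that remains is identifiable, with its hidden types, the edges among them and all weights, even if only one count series is recorded. For continuous-time linear Hawkes processes, counts at any bin width and under independent timestamp errors identify the reduced network of integrated effects. For discrete-time networks with finite memory we give a consistent estimator, with no claim of computational efficiency. The proof rests on Ax's transcendence theorem, which makes the generating functions of distinct event cascades linearly independent.
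\end{abstract}

\section{Introduction}

Event logs are often kept at a resolution so low that a cause and its effect fall in the same time bin. \citet{qiao2023} introduced Structural Hawkes Processes (SHPs) for such data. They showed that the instantaneous causal structure is identifiable when the graph is acyclic, the distribution is faithful to it, and all relevant event types are observed. The last condition, \emph{causal sufficiency}, is hard to defend in the alarm logs that motivate the model. A fault may raise no alarm of its own, several sources may share one alarm code, and records may be lost.

For example, suppose that alarms $v_1$ and $v_2$ tend to occur in the same bin. Then $v_1$ may trigger $v_2$ directly, it may act through a hidden relay, or a hidden fault may trigger both. The hidden part could equally be a large network with its own feedback loops. Temporal order cannot separate these explanations, and they call for different repairs. This raises two questions: 1) Are the causal relations among recorded types still identifiable when the hidden part is unknown? 2) How much of the hidden part is itself identifiable?

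We answer both questions for all subcritical networks with finitely many types and Poisson immigration and offspring. Some changes to a network obviously leave the record intact. One can delete a type that never occurs or never leads to a record, merge two types that behave in the same way, or re-date all events of a hidden type. Our main result, Theorem~\ref{thm:main}, says that \emph{there is no other ambiguity}. It needs no bound on the number of hidden types, no condition on their position in the graph, and no genericity of the weights. In particular, the law of a single integer-valued count determines a reduced instantaneous network of any size.

The reason is that Poisson reproduction makes the generating function of a cascade the exponential of a linear combination of other such functions. In an acyclic network these functions are towers of exponentials. With feedback they are defined only implicitly. In both cases the theorem of \citet{ax1971} shows that they are monomials in algebraically independent functions. Each type of the reduced network therefore contributes a term that no combination of other types can imitate.

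Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:model} defines the model, its reduction and an estimator. Section~\ref{sec:id} states the identifiability results, and Section~\ref{sec:examples} illustrates them and their limits. The proofs are in the supplementary material.

\section{Related Work}\label{sec:related}

Our results connect to work on point processes and on causal discovery with hidden variables.

\paragraph{Point processes.}
We use the cluster representation of \citet{hawkes1974}, whose discrete-time counterpart is studied by \citet{kirchner2016}. \citet{cheysson2022} estimate parametric Hawkes models from bin counts, assuming identifiability. \citet{achab2017} fit the integrated effects to integrated cumulants, and \citet{trouleau2021} show that these cumulants withstand timestamp noise. Our passage to long windows follows the same idea, applied to the whole generating function. These works observe every type. The closest work on hidden Hawkes components is that of \citet{jin2025}. They obtain a linear representation as the bin width shrinks, and identify latent subprocesses by rank constraints under conditions on the paths of the graph. By using the full law of the counts, we need neither small bins nor path conditions.

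\paragraph{Causal discovery with hidden variables.}
For count data, \citet{qiao2024} and \citet{xiang2024} study acyclic models with Bernoulli offspring, which are only partly identifiable. \citet{gao2026} prove identifiability for Poisson offspring and general noise, in acyclic and fully observed models. They also describe a recent extension of the Bernoulli model to latent confounding, which treats three-variable structures. For linear non-Gaussian models with latent variables and cycles, \citet{dai2026} characterize distributional equivalence, and different graphs can be equivalent there. We know of no earlier description of the equivalence classes of partially observed Hawkes networks.

Several ideas have precedents in other fields. Linear independence is the classical criterion for identifying finite mixtures \citep{yakowitz1968}. Our merging operation is a form of lumping \citep{kemeny1960}. Recovering a network from its output has an analogue for feedforward neural networks \citep{fefferman1994,vlacic2021}, where the proofs analyze complex singularities.

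\section{Partially Observed Structural Hawkes Processes}\label{sec:model}

We first define the model, then describe the changes that no observer can detect, and finally construct an estimator.

\subsection{Networks and Records}

The log consists of $m$ streams of counts. Each event type writes to one stream or is hidden.

\begin{definition}[Network]\label{def:net}
A network $\N=(V,\mu,\alpha,s)$ consists of a finite set $V$ of types, immigration rates $\mu_v\ge0$, weights $\alpha_{uv}(k)\ge0$ for lags $k\in\Z$, and a stream map $s:V\to\{0,1,\dots,m\}$. The matrix $A_{uv}=\sum_k\alpha_{uv}(k)$ must be finite and subcritical, meaning that its spectral radius is less than one.

Every bin $t\in\Z$ receives $\Pois(\mu_v)$ immigrant events of type $v$. Every event of type $u$ in bin $t$ has $\Pois(\alpha_{uv}(k))$ children of type $v$ in bin $t+k$. All these variables are independent. If $X_{v,t}$ is the total number of type-$v$ events in bin $t$, the observed process is
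\[
Y_{a,t}=\sum_{v:\,s(v)=a}X_{v,t},\qquad a=1,\dots,m .
\]
\end{definition}

A type is \emph{hidden} if $s(v)=0$ and \emph{recorded} otherwise. The causal graph has an edge $u\to v$ when $A_{uv}>0$, and may contain cycles and self-loops. The network is \emph{instantaneous} if only lag zero is used. In that case the vectors $Y_t$ are i.i.d.

Suppose that no lag is negative and that the lag-zero graph is acyclic. Given the past and its instantaneous parents, $X_{v,t}$ is then Poisson with mean $\mu_v+\sum_{u,k}\alpha_{uv}(k)X_{u,t-k}$. This is the stationary SHP. We also allow negative lags, because unsynchronized clocks can produce them.

The \emph{cascade} of an event consists of the event and all its descendants. Its size has finite moments by subcriticality. Each of its events of a recorded type leaves a \emph{record}, namely its stream and its bin. For variables $z_{a,t}\in(0,1]$, with $z_{0,t}=1$, let $w_{v,t}(z)$ be the expected product of $z$ over the records of a cascade started at $(v,t)$. The Poisson generating function gives
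\begin{equation}\label{eq:w}
w_{u,t}=z_{s(u),t}\,e^{y_{u,t}},\qquad y_{u,t}=\sum_{v,k}\alpha_{uv}(k)\,(w_{v,t+k}-1).
\end{equation}
If $z_{a,t}=1$ outside finitely many bins, it also gives
\begin{equation}\label{eq:K}
\log\E\prod_{a,t}z_{a,t}^{Y_{a,t}}=\sum_v\mu_v\sum_t(w_{v,t}-1).
\end{equation}

\subsection{Reduction of a Network}

A type is \emph{active} if it can be reached from a type with positive immigration rate. It is \emph{productive} if a recorded type can be reached from it. Paths of length zero count in both definitions. \emph{Trimming} deletes every type that is not both active and productive. It does not change $Y$, and in the trimmed network all types have both properties.

\begin{definition}[Merge]\label{def:merge}
A merge of $\N$ onto $\N'$ is a surjection $\pi:V\to V'$ together with offsets $\tau_v\in\Z$, equal to zero for recorded $v$, such that $s'(\pi v)=s(v)$ and
\begin{equation}\label{eq:merge}
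\mu'_b=\sum_{v:\,\pi v=b}\mu_v,\qquad
\alpha'_{\pi u,\,b}(k)=\sum_{v:\,\pi v=b}\alpha_{uv}(k+\tau_u-\tau_v)
\end{equation}
for all $u\in V$, $b\in V'$ and $k\in\Z$. A bijective merge is an isomorphism.
\end{definition}

Rename each event $(v,t)$ as $(\pi v,t+\tau_v)$. Since sums of independent Poisson variables are Poisson, Eq.~\eqref{eq:merge} says that the renamed events follow $\N'$. A merge therefore preserves the law of $Y$. An isomorphism only renames types and shifts hidden clocks.

\begin{definition}[Reduced network]
A network is reduced if it is trimmed and has no merge onto a network with fewer types.
\end{definition}

Trimming and then merging as long as possible turns any network into a \emph{reduced form} with the same law of $Y$. Merged types have the same stream and the same total offspring mean $\sum_vA_{uv}$. Hence a trimmed network is reduced whenever types with the same value of $s$ have different totals. For a fixed graph in which no stream has two childless types, this holds for all weights outside finitely many hyperplanes.

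\subsection{Learning a Reduced Network}

Suppose that only finitely many weights are nonzero. A \emph{pattern} specifies $V$, $s$ and which rates and weights are positive. Let $\theta$ list the positive values. For each pattern, the $\theta$ that give a reduced network form an open set (Appendix~\ref{app:est}). Fix a sequence $B_1,B_2,\dots$ of closed balls, each contained in one of these sets, that covers all of them.

Let $g_1,g_2,\dots$ enumerate the functions $\prod_{a\le m}\prod_{t=1}^hz_{a,t}^{Y_{a,t}}$ with $h\ge1$ and rational $z_{a,t}\in(0,1]$. Write $h_e$ for the window length of $g_e$, and $G_e(\theta)=\E_\theta g_e$. Given bins $1,\dots,T$, let $\widehat G_e$ be $1/T$ times the sum of $g_e$ over all translates of its window that fit in the data. Define
\[
D(G,G')=\sum_{e\ge1}2^{-e}h_e^{-1}\,|G_e-G'_e| .
\]

\medskip\noindent\textbf{Algorithm 1.} For $j=1,\dots,T$, find a minimizer $\widehat\theta$ of $D(\widehat G,G(\theta))$ over $B_j$, and return it if the minimum is at most $T^{-1/4}$. If no $j$ succeeds, return the empty network.

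\medskip
This search through compact sets is a standard device \citep[cf.][]{dembo1994}. Its purpose is to show that the hidden network can be learned from one sequence. It is not intended for computation.

\section{Identifiability}\label{sec:id}

We now ask whether two reduced networks can generate the same record. The competing network may have any finite number of types. Our tool is the following functional form of Schanuel's conjecture.

\begin{theorem}[{\citealp[Theorem 3]{ax1971}}]\label{thm:ax}
Let $f_1,\dots,f_n$ be holomorphic on a ball in $\C^m$, and suppose that no nontrivial rational linear combination of them is constant. Then
\[
\operatorname{trdeg}_{\C}\C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})\ \ge\ n+\operatorname{rank}\,(\partial f_i/\partial z_a)_{i,a},
\]
where the rank is taken over the field of meromorphic functions.
\end{theorem}

We begin with instantaneous networks, for which temporal order gives no help. Dropping the time index in Eqs.~\eqref{eq:w} and~\eqref{eq:K} gives
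\begin{equation}\label{eq:static}
w_u=z_{s(u)}e^{y_u},\qquad y_u=\sum_vA_{uv}(w_v-1),\qquad \log\E z^{Y_0}=\sum_v\mu_v(w_v-1).
\end{equation}

\begin{theorem}\label{thm:indep}
In any instantaneous network, the distinct functions among $1$ and $w_v$, $v\in V$, are linearly independent on $(0,1)^m$.
\end{theorem}

The point is that the exponents $y_u$ already belong to the field generated by the $w_v$. All the transcendence required by Theorem~\ref{thm:ax} must then come from the exponentials.

Theorem~\ref{thm:indep} also applies to the disjoint union of two competing networks, so we may compare coefficients between them. The last identity in Eq.~\eqref{eq:static} matches the types that receive immigrants. The middle identity then matches their children, their grandchildren, and so on.

\begin{theorem}\label{thm:static}
Two trimmed instantaneous networks have the same law of $Y_0$ if and only if both merge, with zero offsets, onto one reduced instantaneous network. In particular, two reduced instantaneous networks with the same law differ only in the names of their types.
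\end{theorem}

When each type has its own stream, this gives the instantaneous identifiability results of \citet{qiao2023}, now without faithfulness or acyclicity. At the other extreme it holds for $m=1$, where we see only one type or only the total of all types.

Lags produce infinitely many functions $w_{v,t}$, and Theorem~\ref{thm:indep} concerns finitely many. We therefore fold time modulo $N$. This gives a finite instantaneous network whose law is determined by that of $Y$. Letting $N$ grow recovers every lag and yields our main result.

\begin{theorem}\label{thm:main}
Two networks in the sense of Definition~\ref{def:net} generate the same law of $Y$ if and only if their reduced forms are isomorphic. Thus the law of $Y$ determines the number of types, the causal graph, the streams and the immigration rates of the reduced form. It determines all its weights up to one clock shift for each hidden type.
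\end{theorem}

For relations among separately recorded types, no reduction is needed.

\begin{corollary}\label{cor:obs}
Let two networks generate the same law of $Y$. If streams $a$ and $b$ are each carried by exactly one active type in both networks, then these types have the same $\mu_a$ and the same $\alpha_{ab}(k)$, for all $k$, in both. Moreover, the two networks still generate the same law after the intervention that removes all types of any given stream.
\end{corollary}

Lost records are another instance of hidden types, since an unreported event still has children.

\begin{corollary}\label{cor:thin}
Consider networks in which every type is active and has its own stream, and each type-$v$ event is reported independently with an unknown probability $p_v\in(0,1]$. The law of the reported counts determines the products $\mu_vp_v$ and $\alpha_{uv}(k)p_v$, and hence the causal graph. It determines $p_v$ itself whenever row $v$ of $A$ is nonzero and differs from every other row.
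\end{corollary}

A continuous-time Hawkes process observed in bins is generally not an SHP. Its cascades nevertheless have the same total counts as those of an instantaneous network, and this is enough to recover the graph.

\begin{theorem}\label{thm:cont}
Consider stationary linear Hawkes processes on $\mathbb R$ with a finite type set $V$, baselines $\mu_v$, nonnegative kernels $\phi_{uv}$, a subcritical matrix $A_{uv}=\int\phi_{uv}$, and a stream map $s$. Displace each record by an independent real error whose unknown law may depend on the type. Count the records of each stream in bins of a known width $\Delta>0$. The law of these counts determines the reduced form of the instantaneous network $(V,\mu,A,s)$.
\end{theorem}

Finally, the identified network can be estimated without knowing its size or memory.

\begin{theorem}\label{thm:est}
Let $Y$ be generated by a nonempty reduced network with finitely many nonzero weights. With probability tending to one as $T\to\infty$, Algorithm 1 returns the pattern of a network isomorphic to the true one. The distance from $\widehat\theta$ to the nearest parameter of such a network tends to zero in probability. For every pattern and Lebesgue-almost every reduced parameter, this distance is $O_P(T^{-1/2})$.
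\end{theorem}

\section{Examples}\label{sec:examples}

\paragraph{Cause, relay or confounder.}
Return to the two alarms of the introduction, and let $K$ be the last expression in Eq.~\eqref{eq:static}. With $K_0=\mu_2(z_2-1)$, the three explanations give
\begin{align*}
v_1\to v_2:&\quad K=K_0+\mu_1\big(z_1e^{\beta(z_2-1)}-1\big),\\
v_1\to h\to v_2:&\quad K=K_0+\mu_1\big(z_1\exp\{\beta(e^{\gamma(z_2-1)}-1)\}-1\big),\\
v_1\leftarrow h\to v_2:&\quad K=K_0+\mu_1(z_1-1)+\mu_h\big(e^{\beta(z_1-1)+\gamma(z_2-1)}-1\big).
\end{align*}
For positive parameters these are visibly different. Theorem~\ref{thm:static} says much more: each differs from the function $K$ of every other reduced instantaneous network, however large.

\paragraph{Merges and shifts.}
Let hidden types $h_1$ and $h_2$ excite each other with weight $\beta<1$, and let each excite one recorded type with weight $\gamma$. They merge into one self-exciting hidden type. If the two weights into the recorded type differ by any amount, the hidden cycle becomes identifiable. Similarly, a hidden root that acts at lags $3$ and $4$ cannot be told from one that acts at lags $0$ and $1$, but the gap between the two lags is identifiable.

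\paragraph{Role of the assumptions.}
The Poisson offspring law matters. A hidden root with a single Bernoulli child only adds Poisson immigration to that child, and is invisible. It also matters that the hidden causes form a finite network. The count of one instantaneously self-exciting type is generalized Poisson, and this law is a Poisson mixture \citep{joe2005}. A hidden intensity with an unrestricted distribution could therefore imitate self-excitation, although by Theorem~\ref{thm:static} no finite instantaneous network without feedback can.

\section{Conclusion}

For subcritical SHPs with finitely many types, we have determined exactly what a partial record reveals: the reduced network, up to the names of its types and the clocks of the hidden ones. In continuous time, the reduced network of integrated effects is identifiable at every resolution. We have not identified the shapes of continuous-time kernels. Our estimation result is asymptotic, and its constants may be very large for deep or nearly mergeable networks. Finite-sample bounds and practical algorithms remain open.

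\newpage
\appendix
\section*{Supplementary Material}

Appendix~\ref{app:fold} derives the folded generating function. Appendices~\ref{app:indep}--\ref{app:cont} prove the identifiability results, and Appendix~\ref{app:est} treats the estimator.

\section{Derivation of the Folded Generating Function}\label{app:fold}

Fix $N\ge1$ and write $\Z_N=\Z/N\Z$. Take $z_{a,t}$ to be $N$-periodic in $t$, and denote the resulting $w_{v,t}$ by $w^N_{v,t}$, $t\in\Z_N$. This is the generating function of the records of a cascade when their times are reduced modulo $N$.

By Eq.~\eqref{eq:w}, these are the functions $w$ of an instantaneous network. Its types are $V\times\Z_N$, its streams are $\{1,\dots,m\}\times\Z_N$, and its weight from $(u,t)$ to $(v,t')$ is $\sum_{k\equiv t'-t}\alpha_{uv}(k)$. This \emph{folded network} is subcritical. Indeed, the positive vector $f=(I-A)^{-1}\mathbf 1$ satisfies $Af<f$, and $(v,t)\mapsto f_v$ satisfies the same inequality for the folded matrix.

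We claim that
\begin{equation}\label{eq:limit}
K_N(z):=\sum_v\mu_v\sum_{t\in\Z_N}(w^N_{v,t}-1)
=\lim_{L\to\infty}\frac1L\log\E\prod_a\prod_{t=1}^{LN}z_{a,t}^{Y_{a,t}} .
\end{equation}
Apply Eq.~\eqref{eq:K} with $z$ replaced by $1$ outside the window $I=\{1,\dots,LN\}$. For $t\in I$, the resulting $w_{v,t}$ differs from $w^N_{v,t}$ by at most the expected number of records of the cascade outside $I$. For $t\notin I$, it differs from $1$ by at most the expected number inside $I$.

A record at displacement $\delta$ from the root is counted in these bounds only if exactly one of $t$ and $t+\delta$ lies in $I$. This happens for $2\min(|\delta|,LN)$ values of $t$. The total error is therefore at most
\begin{equation}\label{eq:boundary}
2\sum_v\mu_v\,\E\sum_{\text{records of a cascade from }(v,0)}\min(|\delta|,LN).
\end{equation}
The expected number of records is finite, so this is $o(L)$ by dominated convergence. This proves Eq.~\eqref{eq:limit}. In particular, the law of $Y$ determines $K_N$ for every $N$.

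\section{Proof of Theorem~\ref{thm:indep}}\label{app:indep}

\begin{proof}
Each $w_v$ is a probability generating function. It is holomorphic in the open unit polydisc and continuous on its closure, with $w_v(\mathbf 1)=1$. Hence each $y_u$ is holomorphic and bounded there, with $y_u(\mathbf 1)=0$.

The additive group generated by the functions $y_u$ is finitely generated and torsion-free. Let $f_1,\dots,f_q$ be a basis of it over $\Z$, where $q=0$ is allowed. Work on a small complex ball around a point of $(0,1)^m$, on which the functions $\log z_a$ are holomorphic.

We check the hypothesis of Theorem~\ref{thm:ax} for $\log z_1,\dots,\log z_m,f_1,\dots,f_q$. Suppose that
\[
\sum_ac_a\log z_a+\sum_ld_lf_l=C
\]
with rational $c_a,d_l$ and a constant $C$. By analytic continuation this holds on all of $(0,1)^m$. The $f_l$ are bounded, so letting $z_a\to0$ gives $c_a=0$ for each $a$. Letting $z\to\mathbf 1$ then gives $C=0$. Since the $f_l$ form a basis, all $d_l$ vanish.

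The Jacobian of these $m+q$ functions has rank $m$, because of the logarithms. Theorem~\ref{thm:ax} thus shows that the field
\[
F=\C\big(\log z_1,\dots,\log z_m,\ z_1,\dots,z_m,\ f_1,\dots,f_q,\ e^{f_1},\dots,e^{f_q}\big)
\]
has transcendence degree at least $2m+q$.

Write $y_u=\sum_ln_{ul}f_l$ with integers $n_{ul}$. Then
\begin{equation}\label{eq:monomial}
w_u=z_{s(u)}\prod_{l=1}^q\big(e^{f_l}\big)^{n_{ul}} .
\end{equation}
Each $f_l$ is an integer combination of the $y_u$, and each $y_u$ is an affine combination of the $w_v$. By Eq.~\eqref{eq:monomial}, each $f_l$ therefore lies in $\C(z_1,\dots,z_m,e^{f_1},\dots,e^{f_q})$. So $F$ is generated by the $2m+q$ functions $\log z_a$, $z_a$ and $e^{f_l}$, and these must be algebraically independent.

By Eq.~\eqref{eq:monomial}, the functions $1$ and $w_v$ are Laurent monomials, with coefficient one, in these independent generators. Distinct functions are distinct monomials, and distinct monomials are linearly independent.
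\end{proof}

\section{Proof of Theorems~\ref{thm:static} and~\ref{thm:main}}\label{app:main}

\begin{proof}
The ``if'' directions hold because trimming and merging preserve the law of $Y$. For the converses we prove the following claim.

\begin{quote}
$(\ast)$ Two trimmed networks $\N$ and $\N'$ with the same law of $Y$ merge onto a common reduced network $\N''$. If both are instantaneous, then so is $\N''$, and all offsets are zero.
\end{quote}

If $\N$ and $\N'$ are reduced, both merges are bijective, so $(\ast)$ gives Theorem~\ref{thm:main}. For instantaneous networks the law of $Y_0$ determines that of $Y$, so $(\ast)$ also gives Theorem~\ref{thm:static}.

Let $U$ be the disjoint union of $V$ and $V'$, regarded as one network with weights $\alpha$ and no edges between its two parts.

\emph{Step 1: classes of types.} Let $Q_{v,t}$ be the law of the finite multiset of records of a cascade from $(v,t)$. It is the translate of $Q_{v,0}$ by $t$. Since $v$ is productive, the multiset is nonempty with positive probability. The time of the earliest record then has a nonzero finite distribution on $\Z$, which cannot be periodic. Hence $Q_{v,t}\ne Q_{v,0}$ for $t\neq0$.

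Call $u$ and $v$ equivalent if $Q_{u,0}=Q_{v,t}$ for some $t$. Let $B$ contain one representative of each class, and let $\pi v$ be the representative of $v$. There is a unique $\tau_v$ such that
\begin{equation}\label{eq:offset}
Q_{v,t}=Q_{\pi v,\,t+\tau_v}\quad\text{for all }t,
\end{equation}
and $\tau_b=0$ for $b\in B$.

With positive probability an event has no children. So a cascade from a hidden type may leave no record. A cascade from a recorded $(v,t)$ always leaves the record $(s(v),t)$, and may leave no other. It follows that $s(\pi v)=s(v)$, and that $\tau_v=0$ for recorded $v$. If both networks are instantaneous, all records under $Q_{v,t}$ lie in bin $t$, so every $\tau_v$ is zero.

\emph{Step 2: folding keeps the classes apart.} We show that for all large $N$ the functions $w^N_{b,t}$, with $(b,t)\in B\times\Z_N$, are pairwise distinct. Otherwise, after a translation, there are $b,c\in B$ and infinitely many $N$ such that
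\[
w^N_{b,0}=w^N_{c,t_N},\qquad -N/2<t_N\le N/2,\qquad (c,t_N)\ne(b,0).
\]
Choose $\varepsilon>0$ and $R$ so that a cascade from $(b,0)$ has a record in $[-R,R]$ with probability greater than $\varepsilon$, while a cascade from $(c,0)$ has a record outside $[-R,R]$ with probability less than $\varepsilon$.

The two folded laws agree. So with probability greater than $\varepsilon$, a cascade from $(c,t_N)$ has a record congruent modulo $N$ to a point of $[-R,R]$. With positive probability this record also lies within distance $R$ of $t_N$. Hence $|t_N|\le2R$, and along a subsequence $t_N$ equals a constant $t$.

Represent $\Z_N$ by the integers in $(-N/2,N/2]$. Folding leaves a given finite multiset unchanged once $N$ is large, so the folded laws converge in total variation to the unfolded ones. Thus $Q_{b,0}=Q_{c,t}$. By Step 1 this forces $c=b$ and $t=0$, a contradiction.

By productivity, no $w^N_{b,t}$ equals $1$. Applying Theorem~\ref{thm:indep} to the folded network of $U$, we conclude that for all large $N$
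\begin{equation}\label{eq:li}
\text{the functions } w^N_{b,t}-1,\ (b,t)\in B\times\Z_N, \text{ are linearly independent.}
\end{equation}

\emph{Step 3: immigration rates.} By Eqs.~\eqref{eq:limit} and~\eqref{eq:offset}, the function $K_N$ of $\N$ is
\[
\sum_{b\in B}\Big(\sum_{v\in V:\,\pi v=b}\mu_v\Big)\sum_{t\in\Z_N}(w^N_{b,t}-1),
\]
and the same formula holds for $\N'$. The two functions are equal. By~\eqref{eq:li}, each class has the same total immigration rate in both networks. Call it $\mu''_b$.

\emph{Step 4: weights.} For $u\in U$ and $b\in B$, put
\[
\beta_{ub}(k)=\sum_{v:\,\pi v=b}\alpha_{uv}(k+\tau_u-\tau_v).
\]
Eqs.~\eqref{eq:w} and~\eqref{eq:offset} give
\[
w^N_{u,-\tau_u}=z_{s(u),-\tau_u}\exp\Big(\sum_{b,k}\beta_{ub}(k)\,(w^N_{b,k}-1)\Big).
\]
Let $c=\pi u$. The left side equals $w^N_{c,0}$, and $z_{s(u),-\tau_u}=z_{s(c),0}$ by Step 1. The real exponents for $u$ and for $c$ therefore agree. By~\eqref{eq:li}, the sequences $\beta_{ub}$ and $\beta_{cb}$ have the same sum over each residue class modulo $N$, for all large $N$. Both are summable, so letting $N\to\infty$ gives $\beta_{ub}=\beta_{cb}$.

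Define $\N''$ on the type set $B$ by the rates $\mu''$, the weights $\alpha''_{cb}=\beta_{cb}$ and the streams $s$. We have shown that Eq.~\eqref{eq:merge} holds for both $\N$ and $\N'$.

\emph{Step 5: the common network.} The set $\pi(V)$ contains every $b$ with $\mu''_b>0$. By Eq.~\eqref{eq:merge} it is closed under taking children in $\N''$. Every type of $V$ is active, so $\pi(V)$ is exactly the set of active types of $\N''$. The same is true of $\pi(V')$. Their union is $B$, so both equal $B$.

If $f$ is an eigenvector of the integrated matrix $A''$, then $f\circ\pi$ is an eigenvector of $A$ with the same eigenvalue. Hence $\N''$ is subcritical, and both networks merge onto it. It is trimmed, because $\pi$ maps paths to paths.

A merge preserves the laws of the records of cascades, up to its offsets. Thus the cascade from $(b,0)$ in $\N''$ has record law $Q_{b,0}$, and any further merge could identify only equivalent types. Distinct elements of $B$ are inequivalent, so $\N''$ is reduced. This proves $(\ast)$.
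\end{proof}

\section{Proof of Corollaries~\ref{cor:obs} and~\ref{cor:thin}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:obs}]
Trim both networks and apply $(\ast)$. A type that is alone in its stream is merged with no other type and has offset zero. Eq.~\eqref{eq:merge} therefore shows that $\mu_a$ and $\alpha_{ab}$ equal the corresponding quantities of $\N''$ in both networks. Deleting all types of one stream from the source and the target of a merge leaves a merge, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thin}]
Split $v$ into a recorded type $v^+$ and a hidden type $v^-$ with the same outgoing weights. Multiply the immigration rate and the incoming weights by $p_v$ for $v^+$ and by $1-p_v$ for $v^-$. By Poisson thinning, this network generates the reported counts. Its integrated matrix has the same nonzero eigenvalues as $A$. Corollary~\ref{cor:obs} now determines $\mu_vp_v$ and $\alpha_{uv}(k)p_v$.

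Let $r_u=(A_{ux}p_x)_{x\in V}$. These vectors are identified. The condition on row $v$ says that $r_v$ is nonzero and differs from every other $r_u$, so it holds in every competing model too.

Let $\Lambda_v=\E X_{v,0}>0$. If $p_v<1$, the type $v^-$ survives trimming, because $r_v\neq0$. Consider the hidden types of $\N''$ whose vector of integrated weights into the recorded types equals $r_v$. By Eq.~\eqref{eq:merge}, their only possible preimage is $v^-$. Their total mean count per bin is therefore $(1-p_v)\Lambda_v$, and this remains true if $p_v=1$. So $(1-p_v)\Lambda_v$ is identified. The mean reported count is $p_v\Lambda_v$, and the two numbers determine $p_v$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cont}}\label{app:cont}

\begin{proof}
In the cluster representation, type-$v$ immigrants form a Poisson process of rate $\mu_v$ and start independent cascades. Each type-$u$ event has $\Pois(A_{uv})$ children of type $v$. The numbers of records in the streams of a cascade therefore have the generating function $w_v$ of Eq.~\eqref{eq:static}, whatever the kernels and the timestamp errors.

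Repeat the argument of Appendix~\ref{app:fold} with $N=1$ and the window $I=(0,T\Delta]$, integrating over the time $x$ of the immigrant. The set of $x$ for which exactly one of $x$ and $x+\delta$ lies in $I$ has length $2\min(|\delta|,T\Delta)$. Each displacement $\delta$, including its error, is finite. The bound~\eqref{eq:boundary} is thus again $o(T)$, and
\[
\lim_{T\to\infty}\frac1{T\Delta}\log\E\prod_az_a^{\sum_{t=1}^TY_{a,t}}=\sum_v\mu_v\,(w_v(z)-1).
\]
The right side is the log generating function of one bin of the instantaneous network $(V,\mu,A,s)$. Theorem~\ref{thm:static} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

\begin{proof}
\emph{Step 1: reduced parameters form an open set.} Subcriticality is an open condition, and being trimmed depends only on the pattern. Fix a trimmed pattern with $n$ types and lags of absolute value at most $L$.

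Suppose that a merge has $\pi u=\pi u'$. Take a path with fewer than $n$ edges from $u$ to a recorded type. By Eq.~\eqref{eq:merge}, some path from $u'$ has the same image under $\pi$ and the same re-dated lags. Both paths end at a type with offset zero, so $|\tau_u-\tau_{u'}|\le2nL$. Adding a constant to all offsets of one hidden class gives another merge. Hence only finitely many pairs $(\pi,\tau)$ need to be considered. Each imposes linear equations on $\theta$, and the target is then subcritical by the eigenvector argument of Appendix~\ref{app:main}. The non-reduced parameters thus form a relatively closed set.

\emph{Step 2: each $G_e$ is real analytic.} For the $z$ that defines $g_e$, extended by $1$ outside its window, the sequence $x=(w_{v,t}-1)$ lies in $\ell^1(V\times\Z)$. It solves $x=z\,e^{\alpha x}-1$ coordinatewise, where $\alpha$ is the convolution operator in Eq.~\eqref{eq:w}. The norm of $\alpha^j$ is at most the sum of the entries of $A^j$, so $\alpha$ has spectral radius less than one.

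Let $x'$ be the corresponding sequence for nearby weights $\alpha'$. The exponents are nonpositive, so coordinatewise
\[
|x-x'|\le\alpha'|x-x'|+|\alpha-\alpha'|\,|x| .
\]
Hence $x$ depends continuously on $\theta$. The derivative of the equation in $x$ is $I-\operatorname{diag}(w)\alpha$, which is invertible because $0\le w\le1$. The analytic implicit function theorem shows that $x$ is analytic in $\theta$. By Eq.~\eqref{eq:K}, so is $G_e$. In particular $\theta\mapsto G(\theta)$ is continuous for $D$.

\emph{Step 3: sampling error.} The cascades form a Poisson process, with some intensity $\nu$. We use the Poincar\'e inequality \citep[Chapter 18]{last2017}: a square-integrable function of this process has variance at most the $\nu$-integral of its expected squared change when one point is added.

Adding a cascade with $n$ records in bins $1,\dots,T$ changes $\widehat G_e$ by at most $h_en/T$. Let $S_v$ be the size of a cascade from type $v$. Then $n\le S_v$, and the sum of $n$ over all translates of the cascade is at most $TS_v$. Hence
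\[
\operatorname{Var}\widehat G_e\le \frac{h_e^2}{T}\sum_v\mu_v\,\E S_v^2 .
\]
The bias of $\widehat G_e$ is at most $h_e/T$. Writing $G^*$ for the true values and summing over $e$, we get $D(\widehat G,G^*)=O_P(T^{-1/2})$.

\emph{Step 4: consistency.} The sequence $G^*$ determines the law of $Y$. Let $B_j$ be the first ball that contains a parameter with $G(\theta)=G^*$. By compactness, each of the finitely many earlier balls is at positive $D$-distance from $G^*$. By Step 3, Algorithm 1 stops at $B_j$ with probability tending to one, and then
\begin{equation}\label{eq:fit}
D(G(\widehat\theta),G^*)\le2D(\widehat G,G^*)=O_P(T^{-1/2}).
\end{equation}
By Theorem~\ref{thm:main}, every solution of $G(\theta)=G^*$ in $B_j$ gives a network isomorphic to the true one. Its coordinates are a permutation of the true coordinates, so there are finitely many solutions. Compactness and Eq.~\eqref{eq:fit} show that $\widehat\theta$ approaches this finite set.

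\emph{Step 5: rate.} On a connected component of the reduced parameters of a pattern, let $r$ be the maximal rank of the family of gradients $\nabla G_e$. By analyticity, the rank equals $r$ outside a Lebesgue-null set.

Suppose that $r$ is smaller than the dimension of $\theta$. Near a point of maximal rank, choose $r$ of the $G_e$ with independent gradients. Their level set is locally a manifold of positive dimension, and every $G_e$ is constant along it. This contradicts the finiteness of the solution sets found in Step 4.

So at almost every $\theta$, finitely many of the $G_e$ form an immersion. For some $c>0$ and all $\theta'$ near $\theta$, we then have $D(G(\theta'),G(\theta))\ge c\|\theta'-\theta\|$. An isomorphism between patterns only permutes coordinates and preserves each $G_e$, so the same bound holds at each solution in $B_j$. Eq.~\eqref{eq:fit} now gives the rate $O_P(T^{-1/2})$.
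\end{proof}

\end{document}
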